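# Model Selection and Adaptive Estimation under Limited Independence

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Penalized criteria such as Mallows' $C_L$ and unbiased cross-validation (Rudemo 1982) choose a model by balancing its fit against its size. For density estimation in $\mathbb L^2$, their nonparametric performance was established by Birgé & Massart (1997). Given an i.i.d. sample with density $s$ and nested sieves $S_m$ of dimensions $D_m$, Theorem 3 of that paper shows that a penalty proportional to $D_m/n$ yields an estimator $\tilde s$ with

$$\mathbb E\|\tilde s-s\|^q\le C\inf_m\Big[\|s-s_m\|^2+\frac{D_m}{n}\Big]^{q/2},\qquad q\ge1. \tag{1}$$

Here $s_m$ is the projection of $s$ on $S_m$, and $C$ depends, among other things, on $\|s\|$. The proof rests on Talagrand's concentration inequality.

This result has been refined in several ways. Barron, Birgé & Massart (1999) and Birgé (2014) treat more general models. Massart (2007, Chapter 7) gives explicit penalty constants. Lerasle (2012) and Arlot & Lerasle (2016) obtain leading constants close to one. These density estimation results assume mutually independent observations. Comte & Merlevède (2002) and Lerasle (2009, 2011) allow dependence, but require mixing coefficients that decrease fast enough.

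On a single linear sieve, much less is needed: the quadratic risk of the projection estimator is the same for pairwise independent observations as for independent ones. One may therefore ask how much independence is needed to *choose* the sieve. The natural scale is $k$-wise independence, which only requires any $k$ of the observations to be independent. Such a sample can be a function of just $k$ random numbers, whatever its size, and need not be mixing.

Our purpose is to answer this question exactly. We show that (1) holds, for the same estimator and the same sieves, as soon as the observations are $k$-wise independent with

$$k\ge 4\lfloor q/2\rfloor+4. \tag{2}$$

Moreover, $C$ can be taken independent of $s$. Conversely, **when (2) fails, no estimator satisfies (1)**, even for dyadic histograms and densities between $1/2$ and $3/2$. For the quadratic risk, eight-wise independence is thus sufficient and seven-wise independence is not. Below the threshold we determine the order of the remainder that must be added to (1), for a range of moments that includes the quadratic risk. We also treat cross-validation, with a leading constant close to one. Finally, for subset selection with the usual logarithmic weight, the required order of independence turns out to be $\log n$.

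Some of the tools are familiar. Moment bounds were used in place of exponential inequalities, for independent data, by Stone (1984), Li (1987) and Baraud (2000). Their transfer to $k$-wise independent variables is standard in computer science (Schmidt, Siegel & Srinivasan 1995; Alon, Matias & Szegedy 1999). A threshold of the same kind as (2) is known for hashing with linear probing (Pagh, Pagh & Ružić 2009; Pătraşcu & Thorup 2016). Our lower bounds set a small model against a large one, as in Lepskii (1990), and use a duality argument found in O'Donnell & Zhao (2018). We are not aware of an earlier determination of the independence needed for model selection. The exact value (2) comes from a maximal inequality with no logarithmic loss (Proposition 1) and a construction that matches it (Lemma 3).

## 2 The statistical framework

### 2.1 Observations, sieves and estimators

We observe $X_1,\dots,X_n$, $n\ge3$, with common density $s\in\mathbb L^2(\mu)$, where $\mu$ is $\sigma$-finite. The sample is *$k$-wise independent* if every subfamily of at most $k$ observations is independent. We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mu)$ and set

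$$\nu_n(u)=\frac1n\sum_{i=1}^nu(X_i)-\int us\,d\mu,\qquad \gamma_n(u)=\|u\|^2-\frac2n\sum_{i=1}^nu(X_i).$$

Thus

$$\gamma_n(u)=\|u-s\|^2-\|s\|^2-2\nu_n(u). \tag{3}$$

The assumption on the sieves is that of Birgé & Massart (1997).

**N: Nested sieves.** *For $m\in\mathcal M_n$, $S_m$ is a nonempty closed convex subset of a linear space $\bar S_m\subset\mathbb L^2(\mu)$ of dimension $D_m$. The dimensions are distinct and $1\le D_m\le N\le n\Gamma^{-2}$. If $D_m<D_{m'}$, then $S_m\subset S_{m'}$ and $\bar S_m\subset\bar S_{m'}$. Finally, $\|u\|_\infty\le\Phi\sqrt{D_m}\,\|u\|$ for all $u\in\bar S_m$.*

Let $\Psi_m$ be the sum of the squares of an orthonormal basis of $\bar S_m$. The last condition is equivalent to $\Psi_m\le\Phi^2D_m$ almost everywhere.

The projection estimator $\hat s_m$ minimizes $\gamma_n$ over $S_m$. The penalized projection estimator (PPE) is $\tilde s=\hat s_{\tilde m}$, where $\tilde m$ minimizes $\gamma_n(\hat s_m)+\mathrm{pen}(m)$. We shall use the notation

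$$b_m=\|s-s_m\|,\qquad R_m=b_m^2+\frac{D_m}n,\qquad \tau=1+\|s\|^2,$$

$$\chi_m=\sup_{u\in\bar S_m,\ \|u\|\le1}|\nu_n(u)|,\qquad \hat w_m=\frac1{n^2}\sum_{i=1}^n\Psi_m(X_i),\qquad w_m=\mathbb E\,\hat w_m.$$

The quantities $\chi_m$, $\hat w_m$ and $w_m$ are nondecreasing in $D_m$. The last two are at most $\Phi^2D_m/n$.

### 2.2 A sample generated by $k$ random numbers

Here is a continuous version of the construction of Joffe (1974). Let $V_0,\dots,V_{k-1}$ be independent and uniform on $[0,1)$, and put

$$U_i=V_0+V_1i+\dots+V_{k-1}i^{k-1}\pmod 1.$$

Vandermonde matrices are invertible, so all nontrivial Fourier coefficients of the law of any $k$ of the $U_i$ vanish. The $U_i$ are therefore $k$-wise independent and uniform. If $F$ is the distribution function of a density $s$ on the line, the variables $X_i=F^{-1}(U_i)$ are $k$-wise independent with density $s$.

The differences of order $k$ of $(U_i)$ vanish modulo one. Hence $k$ consecutive observations determine all the others, and the results for mixing sequences quoted above do not apply.

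## 3 Presentation of the results

Throughout, $l=\lfloor k/4\rfloor$ and

$$\rho(N)=\begin{cases}1&\text{if }q<2l,\\ \log(eN)&\text{if }q=2l,\\ N^{q/2-l}&\text{if }q>2l.\end{cases}$$

Condition (2) is the same as $q<2l$. The letter $\kappa$ denotes a fixed universal constant. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $n$, $N$ or the law of the sample unless this is indicated.

### 3.1 The quadratic risk

Consider dyadic histograms with at most $N\le n/(\log n)^2$ cells, and densities between $1/2$ and $3/2$. For large $N$, the smallest remainder that can be added to the right-hand side of (1) when $q=2$ has the following order.

| Independence | Optimal remainder | Attained by |
|---|---|---|
| $k=2,3$ | $N/n$ | the largest sieve |
| $4\le k\le7$ | $(\log N)/n$ | the PPE |
| $k\ge8$ | none | the PPE |

The first line says that, under three-wise independence, no method has a better remainder than the one that makes no selection at all.

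### 3.2 Sketch of the arguments

A sieve of dimension $D$ can be wrongly preferred when $n\chi_m^2$ exceeds its mean by a quantity of order $D$. This statistic is quadratic in the empirical measure, and its standard deviation is at most of order $\sqrt D$. Under $k$-wise independence its moment of order $2l$ is that of the i.i.d. case, so such an excess has probability $O(D^{-l})$. The resulting loss is of order $(D/n)^{q/2}$. Summing over dyadic values of $D$ produces $n^{-q/2}\rho(N)$.

For the converse, we build a $(4l+3)$-wise independent uniform sample which, with probability of order $D^{-l}$, imitates a sample from a density at squared distance $AD/n$ from the uniform one, with $A$ large. The obstacle is the moment of order $2l+1$ of $\chi_m^2$, which is also prescribed. Since that order is odd, the contribution of the imitation can be cancelled by samples that are *more regular* than independent ones. This explains why the threshold is a multiple of four.

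## 4 The theorems

### 4.1 Three known inequalities

For i.i.d. observations, bounded $u$ and any integer $r\ge1$, integration of Bernstein's inequality gives

$$\big(\mathbb E|\nu_n(u)|^{2r}\big)^{1/(2r)}\le\kappa\Big[\Big(\frac rn\int u^2s\,d\mu\Big)^{1/2}+\frac{r\|u\|_\infty}n\Big]. \tag{4}$$

See Boucheron, Lugosi & Massart (2013, Chapter 2).

Still for i.i.d. observations, let $h$ be a bounded symmetric kernel with $\mathbb E\,h(x,X_1)=0$ for all $x$, and let $H(x)=\mathbb E\,h^2(x,X_1)$. For any integer $l\ge1$,

$$\mathbb E\Big|\sum_{i\ne j}h(X_i,X_j)\Big|^{2l}\le C(l)\Big[n^{2l}\big(\mathbb EH(X_1)\big)^l+n^{l+1}\mathbb EH^l(X_1)+n^2\,\mathbb E|h(X_1,X_2)|^{2l}\Big]. \tag{5}$$

This is the Rosenthal inequality of Giné, Latała & Zinn (2000), combined with decoupling (de la Peña 1992).

Finally, let $f$ be a polynomial of degree at most $k$ in independent uniform signs. Bonami (1970) proved that $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$. By Hölder's inequality,

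$$(\mathbb Ef^2)^{1/2}\le3^k\,\mathbb E|f|. \tag{6}$$

### 4.2 Choosing among nested sieves

We begin with the analogue of Mallows' $C_L$.

**Theorem 1.** *Assume **N**, let the sample be $k$-wise independent with $k\ge4$, and let $1\le q<4l$. Take $\mathrm{pen}(m)=(\Phi^2+\theta)D_m/n$ with $\theta>0$. Then*

$$\mathbb E\|\tilde s-s\|^q\le C(k,q,\Phi,\Gamma,\theta)\Big[\inf_mR_m^{q/2}+\Big(\frac\tau n\Big)^{q/2}\rho(N)\Big]. \tag{7}$$

*In particular, for every $q\ge1$, condition (2) implies*

$$\mathbb E\|\tilde s-s\|^q\le C(q,\Phi,\Gamma,\theta)\inf_m\Big[\|s-s_m\|^2+\frac{D_m}n\Big]^{q/2}. \tag{8}$$

The next result concerns random penalties. Its condition involving $a$ is that of Theorem 4 of Birgé & Massart (1997). By their Proposition 1, the penalty in (ii) gives unbiased cross-validation.

**Theorem 2.** *Assume **N** with $S_m=\bar S_m$, and suppose that $\int\Psi_ms\,d\mu\ge aD_m$ for all $m$ and some $a>0$. Let the sample be $k$-wise independent with $k\ge4$, and let $1\le q<4l$.*

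*(i) If $\mathrm{pen}(m)=(1+\theta)\hat w_m$ with $\theta>0$, the conclusions of Theorem 1 hold, with constants that also depend on $a$.*

*(ii) If $\mathrm{pen}(m)=2n\hat w_m/(n+1)$, then for every $\eta>0$,*

$$\mathbb E\Big(\|\tilde s-s\|^2-(1+\eta)\min_m\|\hat s_m-s\|^2\Big)_+^{q/2}\le C(k,q,\Phi,\Gamma,a,\eta)\Big(\frac\tau n\Big)^{q/2}\rho(N). \tag{9}$$

For comparison, in the i.i.d. case Theorem 5 of Arlot & Lerasle (2016) requires a bounded density and has a remainder of order $(\log|\mathcal M_n|)^2/n$. The results of Lerasle (2012) are designed for situations where $n$ times the oracle risk tends to infinity. Both papers also cover families of sieves that are not considered here.

The factor $\rho(N)$ cannot be improved by changing the estimator.

**Theorem 3.** *Let $N\le n/(\log n)^2$ be a power of two. For $1\le2^m\le N$, let $S_m$ be the space of histograms on the regular partition of $[0,1)$ into $2^m$ cells. Fix $k\ge1$, $q\ge\max(1,2l)$ and $C_0>0$. There exist $c>0$ and $N_0$, depending only on $(k,q,C_0)$, with the following property.*

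*Suppose that $N\ge N_0$, and that an estimator $\hat s$ and a number $\Delta\ge0$ satisfy*

$$\mathbb E\|\hat s-s\|^q\le C_0\inf_mR_m^{q/2}+\Delta \tag{10}$$

*for every $k$-wise independent sample with $1/2\le s\le3/2$. Then $\Delta\ge c\,n^{-q/2}\rho(N)$.*

**Corollary 1.** *Let $q\ge1$. Inequality (1) can be achieved for all families satisfying **N** and all $k$-wise independent samples if and only if $k\ge4\lfloor q/2\rfloor+4$. This remains true if its constant is allowed to depend on an upper bound for $\|s\|$.*

Indeed, sufficiency is (8), and necessity follows by taking $\Delta=0$ in Theorem 3. The upper and lower bounds on the remainder match for $2l\le q<4l$. For $k\ge4$ and $q\ge4l$ we prove only the lower bound.

### 4.3 Choosing a subset of a basis

Now let $\varphi_1,\dots,\varphi_N$ be orthonormal. For $m\subset\{1,\dots,N\}$, let $S_m$ be the span of $\{\varphi_\lambda\}_{\lambda\in m}$. The penalty $L|m|/n$ leads to the hard thresholding rule of Donoho & Johnstone (1994):

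$$\tilde s=\sum_\lambda\hat\beta_\lambda\varphi_\lambda\mathbb 1_{\{\hat\beta_\lambda^2>L/n\}},\qquad\hat\beta_\lambda=\frac1n\sum_{i=1}^n\varphi_\lambda(X_i).$$

As in Theorem 5 of Birgé & Massart (1997), we suppose that a bound on the variances is available.

**Theorem 4.** *Let the sample be $k$-wise independent and let $q\ge1$. Put $r=\lfloor k/2\rfloor$ and $p=\max(1,q/2)$, and assume that $p\le r$. Suppose that $\int\varphi_\lambda^2s\,d\mu\le B$ and $r\|\varphi_\lambda\|_\infty^2\le nB$ for all $\lambda$. If $L\ge16\kappa^2BrN^{p/r}$, then*

$$\mathbb E\|\tilde s-s\|^q\le6^{q/2}\inf_{m\ne\emptyset}\Big[\|s-s_m\|^2+\frac{L|m|}n\Big]^{q/2}.$$

**Theorem 5.** *There are universal constants $c>0$ and $N_0$ with the following property. Consider the first $N$ Haar functions on $[0,1)$, where $N$ is a power of two and $N_0\le N\le n/(\log n)^2$. Let $1\le r=\lfloor k/2\rfloor\le(\log N)/6$ and $L>0$.*

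*Suppose that an estimator satisfies $\mathbb E\|\hat s-s\|^2\le2L/n$ for every $k$-wise independent sample whose density lies between $1/2$ and $3/2$ and is a combination of at most two of these functions. Then*

$$L\ge c\min\big(rN^{1/r},\,n/N\big).$$

## 5 Examples

**Example 1 (Besov spaces).** Take trigonometric polynomials, dyadic piecewise polynomials or wavelets, with largest dimension of order $n$. These families satisfy **N**. For $s\in B_{\alpha\,2\,\infty}$, and sufficient degree or regularity in the last two cases, one has $b_m\le C(s)D_m^{-\alpha}$ (Birgé & Massart 1997, Sections 4.5.1 and 4.7.1). Theorem 1 gives

$$\mathbb E\|\tilde s-s\|^2=O\big(n^{-2\alpha/(2\alpha+1)}\big)$$

as soon as $k\ge4$, since the remainder $(\log n)/n$ is negligible. This applies to the sample of Section 2.2 built from four random numbers.

**Example 2 (Cross-validation).** For dyadic histograms and trigonometric polynomials, $\Psi_m$ is a constant multiple of $D_m$, so Theorem 2 applies to every $s\in\mathbb L^2$. Under four-wise independence,

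$$\mathbb E\|\tilde s-s\|^2\le(1+\eta)\,\mathbb E\min_m\|\hat s_m-s\|^2+C\,\frac{(1+\|s\|^2)\log(eN)}n.$$

Under eight-wise independence the logarithm disappears.

**Example 3 (Thresholding).** Take the Haar system with $N\le n/(\log n)^2$ of that order, and densities at most $3/2$. Theorem 4 with $r=\lceil p\log N\rceil$ recovers the usual weight $L\asymp\log n$. Conversely, for the quadratic risk, Theorem 5 shows that $L=O(\log n)$ forces either $r>(\log N)/6$ or $rN^{1/r}=O(\log N)$. In both cases $k\ge c\log n$.

## 6 Proofs

### 6.1 Moments of the $\chi^2$ statistics

**Lemma 1.** *Assume **N** and $4l$-wise independence, with $l\ge1$. For all $m$ and all $u\in\bar S_m$,*

$$\mathbb E|\nu_n(u)|^{4l}\le C(\tau D_m)^ln^{-2l}\|u\|^{4l}, \tag{11}$$

$$\mathbb E|\chi_m^2-w_m|^{2l}+\mathbb E|\hat w_m-w_m|^{2l}\le C(\tau D_m)^ln^{-2l}, \tag{12}$$

*where $C=C(l,\Phi,\Gamma)$. Moreover,*

$$\tau\le(1+\Phi^2)\,nR_m. \tag{13}$$

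**Proof.** Each power in (11) and (12) expands into a sum of bounded functions of at most $4l$ observations. We may therefore assume that the sample is i.i.d.

Write $D=D_m$ and $v=\Phi\sqrt{\tau D}$. Note that $v\ge\Phi$ and $D\le n\Gamma^{-2}$. For $u\in\bar S_m$,

$$\int u^2s\,d\mu\le\|u\|_\infty\|u\|\,\|s\|\le v\|u\|^2. \tag{14}$$

Also $\|u\|_\infty/n\le C\|u\|\sqrt{v/n}$. Hence (4) gives (11).

Let $K(x,y)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda(y)$ for an orthonormal basis of $\bar S_m$, and put $K_x=K(x,\cdot)$. Then $\|K_x\|^2=\Psi_m(x)\le\Phi^2D$, and $\bar s=\mathbb EK_{X_1}$ is the projection of $s$ on $\bar S_m$. In particular $\|\bar s\|\le\min(\|s\|,\Phi\sqrt D)$. This gives $\|\bar s\|^2\le v$. It also gives (13), because

$$\tau=1+\|s-\bar s\|^2+\|\bar s\|^2\le1+b_m^2+\Phi^2D.$$

Set $h(x,y)=\langle K_x-\bar s,K_y-\bar s\rangle$ and $g(x)=h(x,x)$. Both are bounded by $4\Phi^2D$. Since $n\chi_m=\|\sum_i(K_{X_i}-\bar s)\|$,

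$$\chi_m^2-w_m=\frac{\nu_n(g)}n-\frac{\|\bar s\|^2}n+\frac1{n^2}\sum_{i\ne j}h(X_i,X_j),\qquad\hat w_m-w_m=\frac{\nu_n(\Psi_m)}n.$$

By (4), the $\mathbb L^{2l}$-norms of $\nu_n(g)$ and $\nu_n(\Psi_m)$ are at most $CD/\sqrt n\le Cv$. It remains to bound the double sum.

Let $G$ be the covariance operator of $K_{X_1}$ and $M$ its second moment operator. Then $0\le G\le M$, and the operator norm of $M$ is at most $v$ by (14). In the notation of (5),

$$H(x)=\langle G(K_x-\bar s),K_x-\bar s\rangle\le4\Phi^2Dv\le Cnv.$$

Using $2s(x)s(y)\le s^2(x)+s^2(y)$, we also get

$$\mathbb EH(X_1)=\operatorname{tr}G^2\le\operatorname{tr}M^2=\iint K^2(x,y)s(x)s(y)\,d\mu(x)\,d\mu(y)\le\int\Psi_ms^2\,d\mu\le v^2.$$

Since $|h|\le Cn$, the right-hand side of (5) is at most

$$C\big[n^{2l}v^{2l}+n^{l+1}(nv)^{l-1}v^2+n^2n^{2l-2}v^2\big]\le Cn^{2l}v^{2l}.$$

This proves (12). □

### 6.2 A maximal inequality

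A union bound over all the sieves would require too much independence. We use monotonicity for the quadratic terms and chaining for the linear term.

Let $m_0$ minimize $R_m$, and put $\zeta_m=\nu_n(s_m-s_{m_0})$. For $0<\varepsilon\le1$ define

$$Z=\max_m\big(|\chi_m^2-w_m|+|\hat w_m-w_m|+|\zeta_m|-\varepsilon R_m\big)_+.$$

**Proposition 1.** *Under the assumptions of Lemma 1, for $1\le q<4l$,*

$$\mathbb EZ^{q/2}\le C(l,q,\Phi,\Gamma,\varepsilon)\,(\tau/n)^{q/2}\rho(N).$$

**Proof.** For $j\ge0$ put

$$x_j=2^j/n,\qquad \mathcal M(j)=\{m:x_j\le R_m<2x_j\},\qquad d_j=\min(2^{j+1},N),\qquad\pi_j=(\tau d_j4^{-j})^l.$$

The sets $\mathcal M(j)$ cover $\mathcal M_n$. Fix a nonempty one. Every $m\in\mathcal M(j)\cup\{m_0\}$ satisfies $D_m\le d_j$ and $b_m^2<2x_j$.

*The quadratic terms.* On $\mathcal M(j)$ we have $0\le w_m\le2\Phi^2x_j$. Divide $\mathcal M(j)$ into at most $1+8\Phi^2/\varepsilon$ classes, within each of which $w_m$ varies by at most $\varepsilon x_j/4$. Let $m^-$ and $m^+$ be the members of smallest and largest dimension in the class of $m$. By monotonicity,

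$$\chi_{m^-}^2-w_{m^-}-\frac{\varepsilon x_j}4\le\chi_m^2-w_m\le\chi_{m^+}^2-w_{m^+}+\frac{\varepsilon x_j}4.$$

The same holds with $\hat w$ in place of $\chi^2$. Applying (12) to these boundedly many endpoints, we find a variable $Y_j\ge0$ such that

$$\max_{m\in\mathcal M(j)}\big(|\chi_m^2-w_m|+|\hat w_m-w_m|\big)\le\frac{\varepsilon x_j}2+Y_j,\qquad\mathbb EY_j^{2l}\le Cx_j^{2l}\pi_j. \tag{15}$$

*The linear term.* If $S_m\subset S_{m'}$, convexity gives $\langle s-s_{m'},s_m-s_{m'}\rangle\le0$. Hence $\|s_m-s_{m'}\|^2\le|b_m^2-b_{m'}^2|$ for all $m,m'$. By (11), for $m,m'\in\mathcal M(j)\cup\{m_0\}$,

$$\big(\mathbb E|\zeta_m-\zeta_{m'}|^{4l}\big)^{1/(4l)}\le C(\tau d_j)^{1/4}n^{-1/2}\,|b_m^2-b_{m'}^2|^{1/2}.$$

At stage $i\ge0$, cut $[0,2x_j)$ into $2^i$ equal intervals. For each interval that contains some $b_m^2$, choose one such $m$ as its representative, taking $m_0$ at stage zero. Link each representative to that of the parent interval. Every $\zeta_m$ is then a finite sum of increments along links, one from each stage. Stage $i$ has at most $2^i$ links, and along each of them $b_m^2$ changes by at most $4x_j2^{-i}$.

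Consequently $Y_j'=\max_{m\in\mathcal M(j)}|\zeta_m|$ satisfies

$$\big(\mathbb E(Y_j')^{4l}\big)^{1/(4l)}\le C(\tau d_j)^{1/4}\Big(\frac{x_j}n\Big)^{1/2}\sum_{i\ge1}2^{i/(4l)-i/2}.$$

The series converges, so

$$\mathbb E(Y_j')^{4l}\le Cx_j^{4l}\pi_j. \tag{16}$$

*Summation.* We have

$$Z\le\max_j\big[(Y_j-\varepsilon x_j/4)_++(Y_j'-\varepsilon x_j/4)_+\big].$$

For $y\ge0$, $z>0$ and $p\ge q/2$, one has $(y-z)_+^{q/2}\le y^pz^{q/2-p}$. Thus (15) and (16) give

$$\mathbb EZ^{q/2}\le Cn^{-q/2}\sum_{j:\ \mathcal M(j)\ne\emptyset}2^{jq/2}\pi_j.$$

Suppose first that $q<2l$. By (13), only indices with $2^j\ge c\tau$ occur. Since $\pi_j\le(2\tau2^{-j})^l$, the sum is at most $C\tau^{q/2}$.

If $2l\le q<4l$, the sum is at most

$$C\tau^l\Big[\sum_{2^j\le N}2^{j(q/2-l)}+N^l\sum_{2^j>N}2^{j(q/2-2l)}\Big]\le C\tau^{q/2}\rho(N).\qquad\square$$

### 6.3 Proof of Theorems 1 and 2

The penalties of Theorem 1 and Theorem 2(i) both satisfy

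$$w_m+\theta'\frac{D_m}n-K|\hat w_m-w_m|\le\mathrm{pen}(m)\le K\frac{D_m}n \tag{17}$$

for some $K=K(\Phi,\theta)\ge2$. Here $\theta'=\theta$ in the first case and $\theta'=a\theta$ in the second.

By (3) and the definition of $\tilde s$,

$$\|\tilde s-s\|^2\le b_{m_0}^2+\mathrm{pen}(m_0)-\mathrm{pen}(\tilde m)+2\nu_n(\tilde s-s_{\tilde m})+2\zeta_{\tilde m}.$$

Projection on $S_{\tilde m}$ is a contraction, so $\|\tilde s-s_{\tilde m}\|\le\|\tilde s-s\|$. With $t=\min(1,\theta'/(2\Phi^2))$, it follows that

$$2\nu_n(\tilde s-s_{\tilde m})\le(1+t)\chi_{\tilde m}^2+\frac{\|\tilde s-s\|^2}{1+t}.$$

Using (17) and the definition of $Z$, we obtain

$$\frac t2\|\tilde s-s\|^2\le KR_{m_0}-\frac{\theta'D_{\tilde m}}{2n}+K(\varepsilon R_{\tilde m}+Z).$$

Now $R_{\tilde m}\le\|\tilde s-s\|^2+D_{\tilde m}/n$. The choice $K\varepsilon=\min(t/4,\theta'/2)$ therefore gives

$$\|\tilde s-s\|^2\le\frac{4K}t\,(R_{m_0}+Z).$$

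Proposition 1 yields (7). Under (2), apply (7) with $k=4\lfloor q/2\rfloor+4$. Then $\rho(N)=1$, and (13) absorbs the remainder into $\inf_mR_m^{q/2}$. This proves Theorem 1 and Theorem 2(i).

For Theorem 2(ii), write $e_m=\|\hat s_m-s\|^2=b_m^2+\chi_m^2$. Since $\nu_n(\hat s_m-s_m)=\chi_m^2$, identity (3) shows that $\tilde m$ minimizes

$$\mathrm{crit}(m)=e_m+\mathrm{pen}(m)-2\chi_m^2-2\zeta_m.$$

We have $|\mathrm{pen}(m)-2\hat w_m|\le2\Phi^2/(\Gamma^2n)$, and hence

$$|\mathrm{crit}(m)-e_m|\le2\varepsilon R_m+2Z+C/n.$$

Let $a'=\min(a,1)$ and $\varepsilon\le a'/8$. From $e_m\ge b_m^2+w_m-\varepsilon R_m-Z$ we get $R_m\le2(e_m+Z)/a'$. Setting $\varepsilon'=4\varepsilon/a'\le1/2$, we obtain

$$|\mathrm{crit}(m)-e_m|\le\varepsilon'e_m+4Z+C/n\quad\text{for all }m.$$

Therefore

$$e_{\tilde m}\le\frac{1+\varepsilon'}{1-\varepsilon'}\min_me_m+C(Z+1/n).$$

Choose $\varepsilon$ so that the ratio is at most $1+\eta$. Proposition 1 then gives (9). □

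### 6.4 Proof of Theorem 3

We use Lemma 3, which is proved in Section 7. We may suppose that $\Delta\le n^{-q/2}\rho(N)$, since otherwise there is nothing to prove.

Choose $A\ge1$ with $(C_0+1)(8/A)^{q/2}\le1/4$, and put $\delta_j^2=A2^j/n$. Define a set of levels by

$$\mathcal J=\{j:2^j=N/2\}\quad\text{if }q>2l,\qquad\mathcal J=\{j:N^{1/4}\le2^j\le N^{1/3}\}\quad\text{if }q=2l.$$

For $N_0$ large enough and every $j\in\mathcal J$,

$$2^{j+1}\le N,\qquad\delta_j\le\frac12,\qquad\rho(N)\le2^{(j+1)q/2},\qquad\sum_{i\in\mathcal J}2^{i(q/2-l)}\ge c\rho(N). \tag{18}$$

*A uniform sample.* Encode $X_i$ by signs $\xi_i^{(0)},\xi_i^{(1)},\dots$, where $\xi_i^{(j)}=1$ if $X_i$ lies in the left half of its dyadic cell of length $2^{-j}$, and $\xi_i^{(j)}=-1$ otherwise. The signs of levels below $j$ determine these cells, and so divide the indices into $2^j$ groups. Let $\Omega_j$ be the event that every group has at most $2n2^{-j}$ members.

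Define a law $\mathbb P_0$ by drawing the vectors $\xi^{(j)}\in\{-1,1\}^n$ one after another. If $j\in\mathcal J$ and $\Omega_j$ holds, use the law $P$ of Lemma 3 for these groups, with $D=2^j$ and $\delta=\delta_j$. Otherwise use independent uniform signs.

Given all previous levels, any $4l+3$ signs of the current level are independent and uniform. Since $k\le4l+3$, the sample is $k$-wise independent with density $1$.

For $j\in\mathcal J$ and $N_0$ large, we have $\mathbb P_0(\Omega_j^c)\le1/4$. If $q=2l$, pairwise independence and Chebyshev's inequality give the bound $4^j/n\le n^{-1/3}$. If $q>2l$, all signs below level $j$ are independent, and Chernoff's inequality gives

$$\mathbb P_0(\Omega_j^c)\le2^j\exp(-n2^{-j}/3)\le n\exp\big(-(\log n)^2/3\big). \tag{19}$$

*The alternatives.* For $j\in\mathcal J$ and $\omega\in\{-1,1\}^{2^j}$, define $\mathbb P_{j,\omega}$ by changing only the rule at level $j$. At that level the signs are now conditionally independent, and those of group $b$ have mean $\delta_j\omega_b$, whether or not $\Omega_j$ holds.

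Fix any $k$ indices. At each level, their signs are independent given all previous levels, and the conditional law of each sign depends only on the earlier signs with the same index. The sample is thus $k$-wise independent, with density

$$s_{j,\omega}=1+\delta_j\sum_b\omega_b\psi_{j,b}.$$

Here $\psi_{j,b}$ equals $1$ and $-1$ on the left and right halves of cell $b$, and vanishes elsewhere. This density belongs to $S_{j+1}$, lies between $1/2$ and $3/2$, and satisfies $\|s_{j,\omega}-1\|=\delta_j$.

By (10) and (18), the risk under $\mathbb P_{j,\omega}$ is at most $(C_0+1)(2^{j+1}/n)^{q/2}$. Markov's inequality and the choice of $A$ give

$$\mathbb P_{j,\omega}\big(\|\hat s-s_{j,\omega}\|>\delta_j/2\big)\le1/4.$$

Let $E_j=\{\|\hat s-1\|\ge\delta_j/2\}$. Since $\mathbb P_{j,\omega}(\Omega_j)=\mathbb P_0(\Omega_j)$, we get $\mathbb P_{j,\omega}(E_j\cap\Omega_j)\ge1/2$.

*Comparison.* On $\Omega_j$, Lemma 3 says that the rule used by $\mathbb P_0$ at level $j$ dominates $c2^{-jl}$ times the average over $\omega$ of the rules used by $\mathbb P_{j,\omega}$. The rules at all other levels coincide. Hence

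$$\mathbb P_0(E_j)\ge c2^{-jl}\,2^{-2^j}\sum_\omega\mathbb P_{j,\omega}(E_j\cap\Omega_j)\ge\frac c2\,2^{-jl}.$$

The $\delta_j$ grow geometrically, so $\sum_{j\in\mathcal J}\delta_j^q\mathbb 1_{E_j}\le C\|\hat s-1\|^q$. Applying (10) under $\mathbb P_0$ and using (18), we conclude that

$$C_0n^{-q/2}+\Delta\ge\mathbb E_0\|\hat s-1\|^q\ge cn^{-q/2}\sum_{j\in\mathcal J}2^{j(q/2-l)}\ge cn^{-q/2}\rho(N).$$

Since $\rho(N)\to\infty$, the result follows after increasing $N_0$. □

### 6.5 Proof of Theorems 4 and 5

**The upper bound.** Put $T=L/n$, $\beta_\lambda=\langle s,\varphi_\lambda\rangle$ and $y_\lambda=\hat\beta_\lambda-\beta_\lambda$.

Suppose first that $|y_\lambda|\le\sqrt T/2$. If the coefficient is kept, then $|\beta_\lambda|\ge\sqrt T/2$. If it is discarded, then $|\beta_\lambda|\le3\sqrt T/2$. In both cases its squared error is at most $3\min(\beta_\lambda^2,T)$. If instead $|y_\lambda|>\sqrt T/2$, the squared error is at most $(\sqrt T+|y_\lambda|)^2\le9y_\lambda^2$. Hence

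$$\|\tilde s-s\|^2\le3\inf_{m\ne\emptyset}\big[\|s-s_m\|^2+T|m|\big]+9\sum_\lambda y_\lambda^2\mathbb 1_{\{y_\lambda^2>T/4\}}.$$

The moment of order $2r$ of $y_\lambda$ is that of the i.i.d. case, so (4) gives $\mathbb Ey_\lambda^{2r}\le(4\kappa^2rB/n)^r$. It follows that

$$\mathbb E\big[|y_\lambda|^{2p}\mathbb 1_{\{y_\lambda^2>T/4\}}\big]\le\Big(\frac T4\Big)^p\Big(\frac{16\kappa^2rB}L\Big)^r\le\Big(\frac T{4N}\Big)^p.$$

By Minkowski's inequality, the sum over $\lambda$ has $\mathbb L^p$-norm at most $T/4$. The infimum is at least $T$ and $q/2\le p$, which proves Theorem 4.

**The lower bound.** Let $D=N/2=2^j$ and $z=\max(32L,r)$. We may assume that $32L\le n/(2N)$, since otherwise the conclusion holds. Then $\delta^2=zD/n$ is at most $1/4$.

We use the encoding of Section 6.4, with independent uniform signs at every level except $j$. By (19), $\Omega_j$ has probability at least $3/4$.

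On $\Omega_j$, consider a group $b$. Let $Q_b^\pm$ be the law of independent signs with mean $\pm\delta$ on this group, and let $Q_b=(Q_b^++Q_b^-)/2$. Under $Q_b$, a product of $d$ distinct signs has mean $\delta^d$ for even $d$, and mean zero for odd $d$. The sum of the squares of these means, over all products of $1$ to $k$ distinct signs, is at most

$$\sum_{d\le2r}\frac{(2z)^d}{d!}\le\Big(\frac zr\Big)^{2r}\sum_{d\le2r}\frac{(2r)^d}{d!}\le\Big(\frac{ez}r\Big)^{2r}.$$

Put $\pi=(r/(27ez))^r$. Since $3^k\le27^r$, Lemma 2 below gives a law $Q_b'$ under which these means are $-\pi$ times those under $Q_b$. Under

$$P_b=\frac{\pi Q_b+Q_b'}{1+\pi}$$

the signs are $k$-wise independent and uniform, and $P_b\ge\pi Q_b^+/4$.

Define $\mathbb P_0$ by drawing the groups independently at level $j$, with laws $P_b$ on $\Omega_j$ and uniform laws otherwise. Define $\mathbb P_b$ in the same way, except that group $b$ always has law $Q_b^+$. Both samples are $k$-wise independent. Their densities are $1$ and $1+\beta\phi_b$ respectively, where $\phi_b=\sqrt D\,\psi_{j,b}$ is a Haar function and $\beta=\sqrt{z/n}$.

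By Markov's inequality,

$$\mathbb P_b\big(|\langle\hat s,\phi_b\rangle-\beta|>\beta/2\big)\le8L/z\le1/4.$$

Intersecting with $\Omega_j$ and using $P_b\ge\pi Q_b^+/4$, we get $\mathbb P_0(|\langle\hat s,\phi_b\rangle|\ge\beta/2)\ge\pi/8$. Summing over the $D$ groups gives

$$\frac{2L}n\ge\mathbb E_0\|\hat s-1\|^2\ge\frac{D\pi z}{32n}\ge\frac{D\pi L}n.$$

Thus $\pi\le4/N$, which implies $z\ge rN^{1/r}/(108e)$. Since $N^{1/r}\ge e^6>108e$, we have $z>r$. Therefore $z=32L$, and Theorem 5 follows. □

## 7 Some results on laws of random signs

For $\xi\in\{-1,1\}^n$ and $I\subset\{1,\dots,n\}$, write $\xi_I=\prod_{i\in I}\xi_i$. For a law $P$, write $\hat P(I)=\int\xi_I\,dP$. The signs are $k$-wise independent and uniform under $P$ exactly when $\hat P(I)=0$ for $1\le|I|\le k$.

The first lemma is a form of the duality argument of O'Donnell & Zhao (2018).

**Lemma 2.** *Let $(c_I)_{1\le|I|\le k}$ be real numbers with $\sum c_I^2\le9^{-k}$. There is a law $P$ with $\hat P(I)=c_I$ for $1\le|I|\le k$.*

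**Proof.** Put $c_\emptyset=0$. On polynomials $f=\sum_{|I|\le k}f_I\xi_I$, consider the linear form $f\mapsto\sum c_If_I$. By the Cauchy–Schwarz inequality and (6), its absolute value is at most $\mathbb E|f|$, the expectation being taken under the uniform law. By the Hahn–Banach theorem, it can be written as $\mathbb E[fg]$ with $|g|\le1$. Then $\mathbb Eg=0$, and the law with density $1+g$ has the required coefficients. □

**Lemma 3.** *Let $l\ge0$ be an integer and $A\ge1$. Divide $\{1,\dots,n\}$ into $D$ groups, possibly empty, each of size at most $2n/D$. Suppose that $\delta^2=AD/n\le1$. Let $Q$ be the law obtained by drawing $\omega$ uniformly in $\{-1,1\}^D$, and then independent signs with mean $\delta\omega_b$ in group $b$.*

*There is a law $P$ under which the signs are $(4l+3)$-wise independent and uniform, and which satisfies*

$$P\ge c(l,A)\,D^{-l}\,Q.$$

**Proof.** Put $k=4l+3$. Call a set $I$ *even* if it meets every group in an even number of points. Then $\hat Q(I)=\delta^{|I|}$ if $I$ is even, and $\hat Q(I)=0$ otherwise.

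*A law with negative correlations.* Let $t=3^{-k}/(4A)$. Within one group, and for $1\le|I|\le k$, prescribe the coefficient $(-t\delta^2)^{|I|/2}$ when $|I|$ is even and zero when it is odd. The sum of their squares is at most

$$\sum_{i\ge1}\Big(\frac{2n}D\Big)^{2i}(t\delta^2)^{2i}=\sum_{i\ge1}(2tA)^{2i}\le9^{-k}.$$

Lemma 2 provides a law on the group with these coefficients. Let $Q_1$ be the product of these laws over all groups. For $|I|\le k$, we have $\hat Q_1(I)=(-t)^{|I|/2}\delta^{|I|}$ if $I$ is even, and $\hat Q_1(I)=0$ otherwise.

*Cancellation of the highest order.* Set

$$Q_2=\frac{t^{2l+1}Q+Q_1}{t^{2l+1}+1}.$$

Because $2l+1$ is odd, $\hat Q_2(I)=0$ when $|I|=4l+2$. Among the coefficients with $1\le|I|\le k$, only those of even sets of size at most $4l$ can therefore be nonzero. They satisfy $|\hat Q_2(I)|\le\delta^{|I|}$.

At most $n^2/D$ pairs of indices lie within a common group, and an even set of size $2i$ is a union of $i$ such pairs. Hence

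$$\sum_{1\le|I|\le k}\hat Q_2(I)^2\le\sum_{i=1}^{2l}\Big(\frac{n^2\delta^4}D\Big)^i\le(2l+1)(A^2D)^{2l}.$$

*Cancellation of the other orders.* Put $\pi=3^{-k}(2l+1)^{-1/2}(A^2D)^{-l}$, which is at most one. By Lemma 2, there is a law $Q_3$ with $\hat Q_3(I)=-\pi\hat Q_2(I)$ for $1\le|I|\le k$. All these coefficients vanish for

$$P=\frac{\pi Q_2+Q_3}{1+\pi},$$

and $P\ge\pi t^{2l+1}Q/4$. □

## 8 References

Alon, N., Matias, Y. & Szegedy, M. (1999), 'The space complexity of approximating the frequency moments', *Journal of Computer and System Sciences* **58**, 137–147.

Arlot, S. & Lerasle, M. (2016), 'Choice of $V$ for $V$-fold cross-validation in least-squares density estimation', *Journal of Machine Learning Research* **17**, 1–50.

Baraud, Y. (2000), 'Model selection for regression on a fixed design', *Probability Theory and Related Fields* **117**, 467–493.

Barron, A., Birgé, L. & Massart, P. (1999), 'Risk bounds for model selection via penalization', *Probability Theory and Related Fields* **113**, 301–413.

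Birgé, L. (2014), 'Model selection for density estimation with $\mathbb L_2$-loss', *Probability Theory and Related Fields* **158**, 533–574.

Birgé, L. & Massart, P. (1997), From model selection to adaptive estimation, *in* 'Festschrift for Lucien Le Cam', Springer, New York, pp. 55–87.

Bonami, A. (1970), 'Étude des coefficients de Fourier des fonctions de $L^p(G)$', *Annales de l'Institut Fourier* **20**, 335–402.

Boucheron, S., Lugosi, G. & Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Comte, F. & Merlevède, F. (2002), 'Adaptive estimation of the stationary density of discrete and continuous time mixing processes', *ESAIM: Probability and Statistics* **6**, 211–238.

de la Peña, V. H. (1992), 'Decoupling and Khintchine's inequalities for $U$-statistics', *Annals of Probability* **20**, 1877–1892.

Donoho, D. L. & Johnstone, I. M. (1994), 'Ideal spatial adaptation by wavelet shrinkage', *Biometrika* **81**, 425–455.

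Giné, E., Latała, R. & Zinn, J. (2000), Exponential and moment inequalities for $U$-statistics, *in* 'High Dimensional Probability II', Birkhäuser, Boston, pp. 13–38.

Joffe, A. (1974), 'On a set of almost deterministic $k$-independent random variables', *Annals of Probability* **2**, 161–162.

Lepskii, O. V. (1990), 'On a problem of adaptive estimation in Gaussian white noise', *Theory of Probability and Its Applications* **35**, 454–466.

Lerasle, M. (2009), 'Adaptive density estimation of stationary $\beta$-mixing and $\tau$-mixing processes', *Mathematical Methods of Statistics* **18**, 59–83.

Lerasle, M. (2011), 'Optimal model selection for density estimation of stationary data under various mixing conditions', *Annals of Statistics* **39**, 1852–1877.

Lerasle, M. (2012), 'Optimal model selection in density estimation', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48**, 884–908.

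Li, K. C. (1987), 'Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set', *Annals of Statistics* **15**, 958–975.

Massart, P. (2007), *Concentration Inequalities and Model Selection*, Lecture Notes in Mathematics 1896, Springer, Berlin.

O'Donnell, R. & Zhao, Y. (2018), On closeness to $k$-wise uniformity, *in* 'Proceedings of APPROX/RANDOM 2018'.

Pagh, A., Pagh, R. & Ružić, M. (2009), 'Linear probing with constant independence', *SIAM Journal on Computing* **39**, 1107–1120.

Pătraşcu, M. & Thorup, M. (2016), 'On the $k$-independence required by linear probing and minwise independence', *ACM Transactions on Algorithms* **12**, Article 8.

Rudemo, M. (1982), 'Empirical choice of histograms and kernel density estimators', *Scandinavian Journal of Statistics* **9**, 65–78.

Schmidt, J. P., Siegel, A. & Srinivasan, A. (1995), 'Chernoff–Hoeffding bounds for applications with limited independence', *SIAM Journal on Discrete Mathematics* **8**, 223–250.

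Stone, C. J. (1984), 'An asymptotically optimal window selection rule for kernel density estimates', *Annals of Statistics* **12**, 1285–1297.
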